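# Standardizing Substitutable Goods for All Valuations: Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rui, Liu, and Whinston (2017) allocate substitutable goods among $N$ agents by converting the goods into one standard good, at exchange rates that depend on the agents' concave valuations. We ask how many standard goods are needed, in the worst case, if a single conversion must reproduce the optimal value within a factor $1\pm\varepsilon$ for all valuations. The conversion may depend on the supplies and the substitution preferences. For each fixed $N\ge2$, the answer is $\Theta(\varepsilon^{-(1-1/N)})$, whereas applying the original conversion formula group by group can require $\Omega(\varepsilon^{-(N-1)})$ goods. When $N$ grows as $\varepsilon\to0$, the exponent of $1/\varepsilon$ changes at the scale $N\asymp\log(1/\varepsilon)$. Below this scale it tends to 1, and at this scale it stays away from both 1 and 2. Above it, $N\varepsilon^{-2+o(1)}$ goods are necessary, which nearly matches a known upper bound.

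**Keywords:** substitutable goods, standardization, market abstraction, sparsification, lower bounds

## 1 Introduction

An advertising platform may distinguish far more audience types than it has campaigns. A campaign's rates of substitution between these types reflect its targeting. Its valuation for the total it receives reflects its budget and its attitude to risk. A platform that wants to evaluate many budget or risk scenarios would like to replace its inventory, once, by a small market that gives nearly the same answers.

Rui, Liu, and Whinston (2017), henceforth RLW, model this setting as the problem of nonlinear allocation with substitution (NAS). Their standardization theorem shows that, given the right price vector, all goods can be replaced by a single standard good. The right price vector depends on the valuations, however, and their algorithm has to search for it. This raises the question of how far standardization can go before the valuations are known.

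Let $K(N,\varepsilon)$ be the worst-case number of standard goods needed to preserve the optimal value within a factor $1\pm\varepsilon$ for all valuations of $N$ agents. We make two contributions.

First, for each fixed $N\ge2$ we determine $K(N,\varepsilon)$ up to a factor depending only on $N$ (Theorem 1). It has order $\varepsilon^{-(1-1/N)}$, with no logarithmic factor. The lower bound allows arbitrary artificial goods, while the upper bound only changes the supplies of existing ones. The direct extension of RLW's formula to several groups of goods is much less efficient (Proposition 1).

Second, we locate the number of agents at which this saving over the generic rate $\varepsilon^{-2}$ disappears (Theorems 2 and 3). An exponent below 2 is attainable when $N$ is at most any constant multiple of $\log(1/\varepsilon)$. When $N/\log(1/\varepsilon)\to\infty$, the general sparsification bound of Jambulapati et al. (2023) is nearly optimal in both parameters.

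Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the results and explains the ideas behind them. Section 5 discusses implications, and Section 6 concludes. The proofs are in the appendix.

## 2 Research Background

The closest work in application concerns market abstraction. Walsh et al. (2010) merge advertising channels to shrink an allocation problem. Kroer et al. (2019) replace buyers and goods by representatives, and bound the resulting errors by norms of the change in the valuation matrix. Our question is the minimum size of an abstraction, whatever method produces it.

The closest general upper bound comes from sparsification. Jambulapati et al. (2023, Theorem 1.1) show that any finite sum of seminorms on $\mathbb R^N$ is approximated within $1\pm\varepsilon$ by a nonnegative reweighting with few terms. Through Lemma 1 below, their bound gives

$$K(N,\varepsilon)=O\big(N\varepsilon^{-2}\log(N/\varepsilon)(\log N)^{2.5}\big).\tag{1}$$

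For fixed $N$, discrepancy bounds for axis-parallel boxes (see Matoušek et al., 2020) and a standard halving argument improve this to $\varepsilon^{-1}$ times a power of $\log(1/\varepsilon)$. For $N\ge3$, we know of no earlier bound with exponent below 1. The case $N=2$ is the classical approximation of a convex curve by a polygon with $\Theta(\varepsilon^{-1/2})$ edges.

Geometrically, the utility vectors attainable in a market form a max-zonoid (Molchanov, 2008). Our problem is therefore an analogue of approximating zonoids by zonotopes. The sharp order for that problem in fixed dimension $N$ is $\varepsilon^{-2(N-1)/(N+2)}$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). Our exponent is strictly smaller for every $N\ge3$. We borrow the use of multiscale expansions from this literature, and the separation of heavy and light constraints from Beck and Fiala (1981).

Quadratic lower bounds are known for several related problems. Cut sketches need order $N\varepsilon^{-2}$ bits when $\varepsilon$ is at least of order $N^{-1/2}$ (Andoni et al., 2016). For $\ell_1$ subspace sketches, Li et al. (2021) obtain this bound up to logarithms already in dimension of order $\log(1/\varepsilon)$. They use the spectrum of a kernel on a product set, and our Lemma 5 follows the same strategy. Dick (2026) uses tensor products to determine the best accuracy exponent for star discrepancy among bounds polynomial in the dimension. That result is the nearest relative of Theorem 3(c). Theorem 3(b) shows that markets differ from $\ell_1$ sketches, since no constant multiple of $\log(1/\varepsilon)$ agents forces the exponent 2.

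## 3 Problem Formulation

A *market* $\mathsf M$ consists of $N$ agents and finitely many goods. Good $m$ has supply $\omega_m\ge0$ and a vector of valuation coefficients $\alpha_m=(\alpha_{1m},\dots,\alpha_{Nm})\ge0$. A *valuation profile* $Q$ consists of continuously differentiable, strictly increasing, strictly concave functions $Q_1,\dots,Q_N$ on $[0,\infty)$, normalized so that $Q_i(0)=0$. The NAS problem is

$$\mathrm{OPT}(\mathsf M,Q)=\max\Big\{\sum_iQ_i\Big(\sum_m\alpha_{im}x_{im}\Big):\ x\ge0,\ \sum_ix_{im}\le\omega_m\ \ \forall m\Big\}.$$

**Definition 1. (Standardization for All Valuations)** *Let $0<\varepsilon<1$. A market $\mathsf M'$ with the same agents is an $\varepsilon$-standardization of $\mathsf M$ if, for every valuation profile $Q$,*

$$|\mathrm{OPT}(\mathsf M',Q)-\mathrm{OPT}(\mathsf M,Q)|\le\varepsilon\,\mathrm{OPT}(\mathsf M,Q).\tag{2}$$

*Its size is its number of goods with positive supply. We write $K(N,\varepsilon)$ for the least $k$ such that every market with $N$ agents has an $\varepsilon$-standardization of size at most $k$.*

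The market $\mathsf M'$ may depend on $\alpha$ and $\omega$ in any way. We call it a *reweighting* if it uses only goods of $\mathsf M$, with new nonnegative supplies.

Throughout, $d=N-1$ and $L=\ln(1/\varepsilon)$. The vector $\mathbf e_i$ is the $i$th unit vector. The letter $C$ denotes positive constants that may change from line to line, with subscripts showing what they depend on.

## 4 Theory

### 4.1 Valuations and Support Functions

We first remove the valuations from the problem. For $\mu\in\mathbb R^N_+$, define

$$h(\mu)=\sum_m\omega_m\max_i\alpha_{im}\mu_i,$$

and define $h'$ in the same way for $\mathsf M'$. If $\mu$ lists the agents' marginal valuations, then $h(\mu)$ is the value of the supply at the corresponding shadow prices.

**Lemma 1.** *The market $\mathsf M'$ is an $\varepsilon$-standardization of $\mathsf M$ if and only if*

$$|h'(\mu)-h(\mu)|\le\varepsilon h(\mu)\qquad\forall\mu\in\mathbb R^N_+.\tag{3}$$

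*Moreover, (3) follows as soon as (2) holds for all exponential profiles $Q_i(u)=v_i(1-e^{-\gamma u})$ with $v_i,\gamma>0$.*

Our lower bounds therefore apply even if only exponential valuations are of interest.

### 4.2 A Fixed Number of Agents

**Theorem 1. (Fixed Number of Agents)** *For every $N\ge2$ and $0<\varepsilon<1$,*

$$\Big\lfloor\tfrac12(6\varepsilon)^{-1/N}\Big\rfloor^{N-1}\le K(N,\varepsilon)\le C_N\,\varepsilon^{-(1-1/N)}.$$

*The upper bound is attained by a reweighting.*

The lower bound comes from the following market, whose coefficients all lie between 1 and 2.

**Example 1.** *For an integer $R\ge1$, the grid market has $R^d$ goods. Each has supply $R^{-d}$, and their coefficient vectors are*

$$(2^{n_1/R},\dots,2^{n_d/R},1),\qquad n\in\{0,\dots,R-1\}^d.$$

Taking one difference of $h$ in each of its $N$ arguments isolates a single good of this market. The resulting signal has order $R^{-N}$, with a factor $R^{-d}$ from the supply and a factor $R^{-1}$ from the step length. An artificial good can contribute to at most one such signal. Hence the grid market cannot be compressed at all when $\varepsilon$ is a small multiple of $R^{-N}$.

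For the upper bound, we list $O_N(R^d)$ linear statistics of the supply whose preservation keeps $h$ within $O_N(R^{-N})$, after normalization. A basic feasible solution of these equations is the required reweighting. The main work is to choose the statistics so that the different scales add up without a logarithmic loss.

### 4.3 Standardizing Group by Group

RLW's formula has a direct extension to $k$ standard goods. Partition the goods into $k$ groups and choose any prices $p_m>0$. Replace each group $G$ by one good with

$$\text{supply }\sum_{m\in G}p_m\omega_m\qquad\text{and coefficients }\beta_{iG}=\max_{m\in G}\frac{\alpha_{im}}{p_m}.\tag{4}$$

With one group, this is the conversion in RLW's Theorem 2, because their price-vector condition makes every good held by an agent attain the maximum.

**Proposition 1.** *Let $N\ge2$ and $R=\lfloor1/(12N\varepsilon)\rfloor\ge1$. Every $\varepsilon$-standardization of the grid market that has the form (4) uses more than $R^{N-1}/2$ groups.*

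With ten agents, for instance, this method needs at least order $\varepsilon^{-9}$ goods in the worst case, although order $\varepsilon^{-0.9}$ suffices.

### 4.4 A Growing Number of Agents

The next result trades a larger power of $1/\varepsilon$ for an explicit dependence on $N$. For $1<\theta<2$, let

$$B(\theta)=\max_{0\le a\le1}\frac{(1-a)^\theta}{1-2\big(a(1-a)\big)^{\theta/2}}.\tag{5}$$

The denominator is at least $1-2^{1-\theta}$, so $1\le B(\theta)<\infty$.

**Theorem 2. (Trade-off)** *For $1<\theta<2$, $N\ge2$, and $0<\varepsilon\le1/3$,*

$$K(N,\varepsilon)\le C_\theta\,N^4L\,B(\theta)^N\varepsilon^{-\theta},$$

*and the bound is attained by a reweighting. For $3/2\le\theta<2$, we have $B(\theta)\le1+C(2-\theta)^{4/3}$.*

The last inequality says that $\ln B(\theta)$ vanishes faster than $2-\theta$. Lowering the exponent slightly below 2 is therefore worthwhile whenever $N/L$ is bounded. The following theorem shows that this is exactly the range in which the exponent can stay below 2.

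**Theorem 3. (Threshold)** *Let $\varepsilon\to0$ and $N=N(\varepsilon)\to\infty$.*

*(a) If $N/L\to0$, then $K(N,\varepsilon)=\varepsilon^{-1+o(1)}$.*

*(b) If $c_1\le N/L\le c_2$ for positive constants $c_1,c_2$, then there is $\gamma=\gamma(c_1,c_2)>0$ such that, for all small $\varepsilon$,*

$$\varepsilon^{-1-\gamma}\le K(N,\varepsilon)\le\varepsilon^{-2+\gamma}.$$

*(c) If $N/L\to\infty$, then $K(N,\varepsilon)\ge N\varepsilon^{-2+o(1)}$. Together with (1), this gives $K(N,\varepsilon)=N^{1+o(1)}\varepsilon^{-2+o(1)}$.*

For the lower bounds in (b) and (c), we show that there are too many distinguishable markets for small standardizations to represent them all. The factor $N$ in (c) needs a further argument, because each artificial good has $N$ free coefficients. We place small markets side by side and show that an accurate standardization can gain little by sharing goods between them.

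## 5 Implications for Online Display Advertising

For a fixed set of campaigns, the inventory can be summarized for all valuation scenarios by a number of audience types that grows more slowly than $1/\varepsilon$. This number does not depend on the size of the original inventory. The summary should keep selected types and adjust their supplies. Proposition 1 shows that merging types at fixed exchange rates can be far more costly.

For a platform with many campaigns, Theorem 3(c) is the relevant result. In the worst case, designing artificial audience types cannot substantially improve on (1). A much smaller summary must use additional information about the inventory or the valuations.

## 6 Conclusion

One standard good suffices when the valuations are known. When they are not, we have found the exact order of the required number for each fixed $N$, and the scale of $N$ at which its exponent moves from 1 to 2.

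The results have limitations. They concern optimal values and attainable utilities, and do not by themselves produce an allocation of the original goods. The standardization depends on the supplies, and we have not optimized $C_N$. Finally, Theorem 3(b) does not identify the exponent when $N/L$ tends to a positive constant. We leave that question open.

# Appendix

## A Technical Results and Proofs

### A.1 Support Functions and Normalization

**Proof of Lemma 1**

For $\mu>0$, take $Q_i(u)=\mu_i(1-e^{-\gamma u})/\gamma$. As $\gamma\to0$, this converges to $\mu_iu$ uniformly on bounded sets. The two optimal values therefore converge to $h(\mu)$ and $h'(\mu)$. Thus (2) gives (3) for $\mu>0$, and continuity gives it for $\mu\ge0$.

Conversely, let $U$ be the set of vectors $(\sum_m\alpha_{im}x_{im})_i$ over feasible allocations $x$, and define $U'$ likewise. These sets are compact, convex, and downward closed in $\mathbb R_+^N$. Their support functions at $\mu\in\mathbb R^N$ are $h(\mu_+)$ and $h'(\mu_+)$. Hence (3) implies

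$$(1-\varepsilon)U\subseteq U'\subseteq(1+\varepsilon)U.$$

Concavity and $Q_i(0)=0$ give $Q_i((1-\varepsilon)u)\ge(1-\varepsilon)Q_i(u)$ and $Q_i((1+\varepsilon)u)\le(1+\varepsilon)Q_i(u)$. This proves (2). ∎

Call agent $i$ *idle* if $h(\mathbf e_i)=0$. By (3), an idle agent is idle in every $\varepsilon$-standardization. Adding idle agents shows that $K(N,\varepsilon)$ is nondecreasing in $N$.

We discard goods that have zero supply or that nobody values, and ignore the trivial case in which none remain. Rescaling one agent's coefficients in both markets preserves (3). Changing the unit of a good leaves $h$ unchanged. We may therefore *normalize* a market so that

$$h(\mathbf e_i)\in\{0,1\}\quad\forall i,\qquad\max_i\alpha_{im}=1\quad\forall m.$$

Its total supply is then $W=h(\mathbf 1)\le N$. Also, $h(\mu)\ge\|\mu\|_\infty$ whenever $\mu$ vanishes on the idle agents. By continuity and homogeneity, a reweighting of a normalized market satisfies (3) as soon as

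$$|h'(\mu)-h(\mu)|\le\varepsilon\qquad\forall\mu\in(0,1]^N.\tag{6}$$

### A.2 Lower Bounds from the Grid Market

Put $\lambda=2^{1/(2R)}$, so that $\lambda-1\ge(\ln2)/(2R)>1/(3R)$. Say that $\beta\in\mathbb R_+^N$ is *near* a grid vector $a$ if

$$\max_i\beta_i/a_i<\lambda\min_i\beta_i/a_i.$$

In that case $\beta>0$, and each $\beta_j/\beta_N$ lies strictly between $a_j/\lambda$ and $\lambda a_j$. Distinct grid vectors differ by a factor of at least $\lambda^2$ in some coordinate. Hence each $\beta$ is near at most one grid vector.

**Proof of the lower bound in Theorem 1**

Let $R=\lfloor\frac12(6\varepsilon)^{-1/N}\rfloor$, which we may assume is at least 1. For a grid vector $a$ and $S\subseteq\{1,\dots,N\}$, set $\mu_i^S=\lambda/a_i$ for $i\in S$ and $\mu_i^S=1/a_i$ otherwise. Define

$$\Delta_af=\sum_S(-1)^{|S|+1}f(\mu^S).$$

For $f_\beta(\mu)=\max_i\beta_i\mu_i$, we have

$$f_\beta(\mu)=\int_0^\infty\Big(1-\prod_i\mathbf 1[\beta_i\mu_i\le t]\Big)\,dt.\tag{7}$$

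The alternating sum factors inside the integral, which gives

$$\Delta_af_\beta=\int_0^\infty\prod_i\mathbf 1\Big[\frac{\beta_i}{a_i}\le t<\frac{\lambda\beta_i}{a_i}\Big]\,dt=\Big(\lambda\min_i\frac{\beta_i}{a_i}-\max_i\frac{\beta_i}{a_i}\Big)_+.$$

This vanishes unless $\beta$ is near $a$. For the grid market, it follows that

$$\Delta_ah=R^{-d}(\lambda-1)>\frac1{3R^N}.$$

Suppose an $\varepsilon$-standardization has fewer than $R^d$ goods. Then some grid vector $a$ has none of them near it, so $\Delta_ah'=0$. Since $h(\mu^S)\le2$ for every $S$, (3) yields

$$\Delta_ah=\Delta_a(h-h')\le2^{N+1}\varepsilon\le\frac1{3R^N},$$

a contradiction. ∎

**Proof of Proposition 1**

Let $G(m)$ be the group containing $m$. By (4),

$$\sum_i\big(h'(\mathbf e_i)-h(\mathbf e_i)\big)=R^{-d}\sum_m\sum_i\big(p_m\beta_{iG(m)}-\alpha_{im}\big).$$

All ratios $p_m\beta_{iG(m)}/\alpha_{im}$ are at least 1. If $\beta_{G(m)}$ is not near $\alpha_m$, one of these ratios is at least $\lambda$, and the inner sum exceeds $1/(3R)$.

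With at most $R^d/2$ groups, this happens for at least half of the goods. The right side then exceeds $1/(6R)\ge2N\varepsilon$. But $h(\mathbf e_i)\le2$, so (3) bounds the left side by $2N\varepsilon$. ∎

### A.3 The Upper Bound for a Fixed Number of Agents

Fix a normalized market. A *family* $\tau$ is a list of $|\tau|\ge1$ functions from the goods to $[0,1]$ with pairwise disjoint supports, together with an *amplitude* $w_\tau>0$. Zero functions are allowed in the list.

Consider a countable collection of families with $\sum_\tau w_\tau<\infty$. We say that it *covers* a function $f$ if

$$f=\sum_\tau\xi_\tau a_\tau,$$

where each $a_\tau$ is one member of $\tau$ and $|\xi_\tau|\le w_\tau$.

**Lemma 2.** *Let $\eta>0$, and suppose that $S=\sum_\tau\min\{|\tau|,\sqrt{w_\tau/\eta}\}$ is finite. There is $\omega'\ge0$ with at most $1+2S$ positive entries such that every covered $f$ satisfies*

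$$\Big|\sum_m(\omega_m-\omega'_m)f(m)\Big|\le2W\eta S.$$

*Proof.* To *preserve* a function $a$ means to impose the equation $\sum_m\omega_m'a(m)=\sum_m\omega_ma(m)$. Preserve the constant function 1. Then treat each family according to the value of $t=\sqrt{w_\tau/\eta}$.

- If $t\ge|\tau|$, preserve every member. These members have zero error.
- If $t<1$, impose nothing. Every member has error at most $W\le2W/t$.
- If $1\le t<|\tau|$, call a member heavy if its support has total supply greater than $W/t$, and preserve every heavy member. Put the supports of the other members into bins one at a time, closing a bin once its supply exceeds $W/t$. Preserve the indicator of each bin, including the last open one.

In the third case, the heavy supports and closed bins are disjoint, so there are at most $t$ of them. We have thus imposed at most $t+1\le2t$ equations. Every bin has supply at most $2W/t$ under both $\omega$ and $\omega'$. For a member that is not heavy, both weighted sums therefore lie in $[0,2W/t]$, and its error is at most $2W/t$.

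There are at most $1+2S$ equations in all, and $\omega$ is a nonnegative solution. A basic feasible solution $\omega'$ has at most $1+2S$ positive entries. Only families with $t<|\tau|$ contribute to the error of $f$, and each contributes at most $w_\tau\cdot2W/t=2W\eta t$. Summing proves the lemma. ∎

**Proof of the upper bound in Theorem 1**

For $y\in(-\infty,0]^N$, consider the function $f_y(\alpha)=\max_i\alpha_i2^{y_i}$ on the goods. We construct one collection that covers all these functions and has a small value of $S$.

*Step 1: a path to the target.* Fix a target $y^*\le0$. Start at $y=0$, where $f_0=1$. At level $l=0$, lower each coordinate $i$ in turn to $\lceil y_i^*\rceil$ by unit steps. At each level $l\ge1$, lower each coordinate $i$ in turn to $2^{-l}\lceil2^ly_i^*\rceil$. This takes either no step or one step of length $2^{-l}$.

The path converges to $y^*$. Hence $f_{y^*}$ equals 1 minus the sum of the decrements along the path.

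Consider a step at level $l$ from $y$ to $y-\delta\mathbf e_i$, where $\delta=2^{-l}$. All coordinates of $y$ are nonpositive multiples of $\delta$. Label the step $(i,l,g)$, where $g=\lfloor-y_i\rfloor\ge0$. Each label occurs at most once on the path.

*Step 2: the form of a decrement.* The decrement $D=f_y-f_{y-\delta\mathbf e_i}$ vanishes where $\alpha_i=0$. Divide the other goods into slices

$$2^{-c-1}<\alpha_i\le2^{-c},\qquad c=0,1,2,\dots$$

For $j\ne i$, set $z_j=\log_2(\alpha_j/\alpha_i)$, allowing $-\infty$, and set $b_j=y_i-y_j$. Let

$$\phi(s)=\max\{1,2^s\}-\max\{2^{-\delta},2^s\}.$$

This function is nonincreasing and takes values in $[0,\delta]$. It equals $\phi(-\infty)$ for $s\le-\delta$ and vanishes for $s\ge0$. Factoring out $\alpha_i2^{y_i}$ gives

$$D=\alpha_i2^{y_i}\min_{j\ne i}\phi(z_j-b_j).\tag{8}$$

Define

$$k_j=\frac{b_j+g+1}{\delta},\qquad n_j=\max\Big\{1,\Big\lceil\frac{z_j+g+1}{\delta}\Big\rceil\Big\}.$$

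The number $k_j$ is a positive integer, because $b_j$ is a multiple of $\delta$ and $b_j\ge y_i>-g-1$. By the properties of $\phi$,

$$\phi(z_j-b_j)=\begin{cases}\phi(-\infty),&n_j<k_j,\\ \phi(z_j+g+1-\delta n_j),&n_j=k_j,\\0,&n_j>k_j.\end{cases}\tag{9}$$

Once the label of the step is fixed, neither $n_j$ nor the three values on the right depend on $y$.

*Step 3: the families.* Fix $(i,l,g,c)$. Let $2^{r_0}$ be the least power of two strictly greater than $g+c+2$, and put $r=l+r_0$. On slice $c$ we have $z_j<c+1$, so $1\le n_j<2^r$. We may therefore replace $k_j$ by $\min\{k_j,2^r\}$ without changing the comparisons in (9).

A *piece of type $*$* is a singleton in $\{1,\dots,2^r\}$. For $0\le s<r$, a *piece of type $s$* is a block $\{u2^s+1,\dots,(u+1)2^s\}$ in this set, with $u$ an integer. The binary expansion of $k_j-1$ partitions $\{1,\dots,k_j\}$ into pieces of distinct types, with $\{k_j\}$ as the piece of type $*$.

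For each type vector $\mathbf s\in\{*,0,\dots,r-1\}^d$, indexed by $j\ne i$, define a family $\tau=(i,l,g,c,\mathbf s)$. It has one member for each choice of pieces $I_j$ of type $s_j$, namely

$$\mathbf 1[\alpha\text{ is in slice }c]\cdot\prod_{j\ne i}\mathbf 1[n_j\in I_j]\cdot2^c\alpha_i\cdot\delta^{-1}\min_{j\ne i}\psi_j.$$

Here $\psi_j=\phi(z_j+g+1-\delta n_j)$ if $s_j=*$, and $\psi_j=\phi(-\infty)$ otherwise. The members take values in $[0,1]$ and have disjoint supports. Give the family the amplitude $w_\tau=2^{-l-g-c}$. Reading $*$ as 0, its size is

$$|\tau|=\prod_{j\ne i}2^{r-s_j}.$$

By (8) and (9), the restriction of $D$ to slice $c$ is a sum of at most one member for each $\mathbf s$. Each member has coefficient $2^{y_i-c}\delta\le w_\tau$. Add one more family, consisting of the constant 1 with amplitude 1. The amplitudes are summable, since there are $(r+1)^d$ type vectors for each $(i,l,g,c)$. By Step 1, the collection covers every $f_{y^*}$.

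*Step 4: the count.* Let $0<\eta\le1$. Fix $(i,g,c)$ and put

$$\kappa=2^{r_0-g-c},\qquad X=(\kappa/\eta)^{1/(2d+1)}.$$

Then $w_\tau=\kappa2^{-r}$, so

$$t_r:=\sqrt{w_\tau/\eta}=X^d(2^r/X)^{-1/2}.$$

For each $\rho>0$, summing geometric series gives $\sum_{\mathbf s}|\tau|^\rho\le C_{N,\rho}2^{rd\rho}$. Taking $\rho=1$ shows that the levels with $2^r\le X$ contribute at most $C_NX^d$ to $S$.

For the levels with $2^r>X$, take $\rho=1/(4d)$. Then

$$\sum_{\mathbf s}\min\{|\tau|,t_r\}\le t_r^{1-\rho}\sum_{\mathbf s}|\tau|^\rho\le C_NX^d(2^r/X)^{d\rho-(1-\rho)/2}\le C_NX^d(2^r/X)^{-1/8}.$$

These levels also contribute at most $C_NX^d$ in total.

Since $\kappa\le2(g+c+2)2^{-g-c}$, the series $\sum_{g,c}\kappa^{d/(2d+1)}$ converges. Summing over $(i,g,c)$ and including the constant family gives

$$S\le C_N\eta^{-d/(2d+1)}.$$

By Lemma 2, some reweighting has size at most $C_N\eta^{-d/(2d+1)}$ and error at most $C_N\eta^{(d+1)/(2d+1)}$ on $(0,1]^N$. We may take $C_N\ge1$. Choose $\eta\le1$ so that the error bound equals $\varepsilon$. Then (6) holds, and the size is $O_N(\varepsilon^{-d/(d+1)})$. ∎

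### A.4 The Trade-off

**Lemma 3.** *Let $\mathcal X,\mathcal Y$ be finite indexed sets of points in $\mathbb R^N$, with nonnegative weights $P_1,P_2$. Let $1<\theta<2$. The set $\{(x,y):x\le y\text{ coordinatewise}\}$ can be partitioned into product sets $\mathcal X_j\times\mathcal Y_j$ such that*

$$\sum_j\big(P_1(\mathcal X_j)P_2(\mathcal Y_j)\big)^{\theta/2}\le B(\theta)^N\big(P_1(\mathcal X)P_2(\mathcal Y)\big)^{\theta/2}.$$

*Proof.* Write $B=B(\theta)$. First let $N=1$, and use induction on the number of distinct positions. If either total weight is zero, any partition works. Otherwise scale both totals to 1.

Choose a position $t$ such that the points strictly on either side of it have combined $(P_1+P_2)$-weight at most 1. Put $a=P_1(x>t)$ and $b=P_2(y<t)$. The pairs with $x\le y$ fall into three classes:

- Pairs with $x\le t\le y$ form one product set, of weight $(1-a)(1-b)$.
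- Pairs with $x,y<t$ form a smaller instance, whose total weights have product at most $b(1-b)$.
- Pairs with $x,y>t$ form a smaller instance, whose total weights have product at most $a(1-a)$.

By induction and the arithmetic–geometric mean inequality, the total cost is at most

$$\tfrac12\Big[(1-a)^\theta+2B\big(a(1-a)\big)^{\theta/2}\Big]+\tfrac12\Big[(1-b)^\theta+2B\big(b(1-b)\big)^{\theta/2}\Big].$$

Each bracket is at most $B$ by (5).

For general $N$, apply this result to the first coordinate. Within each resulting product set, apply it to the second coordinate, and so on. Each round multiplies the cost by at most $B$. ∎

We use two known facts about the factorization norm $\gamma_2$ of a real matrix $A$.

**(F1)** $\gamma_2(A)$ is the maximum of the nuclear norm $\|P_1^{1/2}AP_2^{1/2}\|_*$ over nonnegative diagonal matrices $P_1,P_2$ of trace 1 (Lee et al., 2008, Theorem 9).

**(F2)** If $A$ is the incidence matrix of $J$ sets, the points can be signed so that every set has signed sum at most $C\gamma_2(A)\sqrt{\ln(2J)}$ in absolute value (Matoušek et al., 2020, inequality (2), based on Banaszczyk, 1998).

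An *orthant* is a set of the form $\{x:x\le y\}$.

**Lemma 4.** *Let $1<\theta<2$ and let $n$ be even. Any $n$ indexed points in $\mathbb R^N$ contain $n/2$ points such that the uniform distributions on the two sets differ on each orthant by at most*

$$C\sqrt{N\ln(n+1)}\,\big(B(\theta)^N/n\big)^{1/\theta}.$$

*Proof.* Orthants cut out at most $(n+1)^N$ subsets of the points. Choose one orthant for each subset, and let $A$ be the incidence matrix, with rows indexed by the points.

Take any $P_1,P_2$ as in (F1). By Lemma 3, $P_1^{1/2}AP_2^{1/2}$ is a sum of matrices of rank at most one with disjoint supports. Their Frobenius norms $a_j$ satisfy

$$\sum_ja_j^\theta\le nt^\theta,\qquad\text{where }t=\big(B(\theta)^N/n\big)^{1/\theta}.$$

The terms with $a_j>t$ have total nuclear norm at most $t^{1-\theta}\sum_ja_j^\theta\le nt$. The sum of the remaining terms has squared Frobenius norm at most $t^{2-\theta}\sum_ja_j^\theta\le nt^2$. Its rank is at most $n$, so its nuclear norm is also at most $nt$. Hence $\gamma_2(A)\le2nt$.

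Apply (F2). The whole point set is one of the subsets, so we can make the two sign classes equal in size while at most doubling the bound on the signed sums. Keep the positive class. The change in the probability of an orthant is its signed sum divided by $n$. ∎

**Proof of Theorem 2**

Normalize the market and let $\nu=\omega/W$, viewed as a probability distribution on the coefficient vectors. For $\mu\in(0,1]^N$, (7) gives

$$h(\mu)=W\int_0^1\big(1-\nu\{\alpha:\alpha_i\le t/\mu_i\ \forall i\}\big)\,dt.$$

By (6), it suffices to approximate $\nu$ on every orthant within $\varepsilon/N$ by a distribution $\nu'$ on few goods. We can then take $\omega'=W\nu'$.

Let $k$ be the least power of two that is at least $B(\theta)^N(\Lambda N^2\sqrt L/\varepsilon)^\theta$, where $\Lambda\ge3$ will depend only on $\theta$. Approximate $\nu$ within total variation distance $\varepsilon/(2N)$ by the uniform distribution on a multiset of goods, whose size is a sufficiently large power of two. Apply Lemma 4 repeatedly until $k$ points remain.

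The errors of the steps with $n=2k,4k,\dots$ sum to at most

$$C\sqrt{N\ln(2k+1)}\,\big(B(\theta)^N/k\big)^{1/\theta}.$$

Since $\ln(2k+1)\le C_\theta NL\ln\Lambda$, this is at most $C_\theta\varepsilon\sqrt{\ln\Lambda}/(\Lambda N)$. For large $\Lambda$, it is below $\varepsilon/(2N)$. The resulting size $k$ satisfies the stated bound.

It remains to estimate $B(\theta)$. Put $\zeta=1-\theta/2\le1/4$. For $0<u\le1$,

$$u^{1-\zeta}-u\le\zeta u^{3/4}\ln(1/u)\le C\zeta\sqrt{u(1-u)},$$

and the resulting bound also holds at $u=0$. Applying it to $u=(1-a)^2$ and $u=a(1-a)$ gives

$$(1-a)^\theta+2\big(a(1-a)\big)^{\theta/2}\le1-a^2+C\zeta\sqrt a\le1+C\zeta^{4/3}.$$

Thus the numerator in (5) exceeds the denominator by at most $C\zeta^{4/3}$. The denominator is at least $1-2^{-1/2}$, which proves the estimate. ∎

### A.5 The Threshold

Fix $q\ge2$, and let $T$ be the $q\times q$ matrix with entries $T_{xy}=\mathbf 1[x\le y]$. Let

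$$Z=P_1^{1/2}TP_2^{1/2},$$

where $P_1,P_2$ are nonnegative diagonal matrices of trace 1.

**Lemma 5.** *If the tensor power $Z^{\otimes n}$ has at least $D\ge1$ singular values that are at least $48q\varepsilon$, then*

$$K(n+1,\varepsilon)\ge\frac{D}{6(n+1)\log_2(1/\varepsilon)}.$$

*Proof.* The Frobenius norm of $Z^{\otimes n}$ is at most 1, so $D\le(48q\varepsilon)^{-2}$ and $\varepsilon\le1/96$. Put $k=K(n+1,\varepsilon)$. We may assume $k\le D$, since otherwise the claim is immediate.

Let $\lambda=2^{1/q}$ and number the agents $0,\dots,n$. For each $x\in\{1,\dots,q\}^n$, create a good with coefficients

$$\big(1,\lambda^{x_1}/2,\dots,\lambda^{x_n}/2\big).$$

Consider all supplies $\omega\ge0$ with total at most 1. Their functions $h$ are at most 1 on $[0,1]^{n+1}$.

Each of these markets has an $\varepsilon$-standardization with at most $k$ goods. Absorb its supplies into its coefficients. Every coefficient is then at most 2, because $h'(\mathbf e_i)\le2$. Round the coefficients down to multiples of $\varepsilon/k$, which changes $h'$ by at most $\varepsilon$ on the cube. Thus a single list of at most

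$$(2k/\varepsilon+1)^{k(n+1)}\le\varepsilon^{-3k(n+1)}=:J$$

functions approximates all these functions $h$ within $2\varepsilon$ on the cube.

For $y\in\{1,\dots,q\}^n$, let $F_\omega(y)=\sum_{x\le y}\omega_x$. Set $\mu_i=\lambda^{-y_i}$ for $i\ge1$. Good $x$ then contributes

$$\omega_x\max\big\{\mu_0,\tfrac12\lambda^{\max_i(x_i-y_i)}\big\}$$

to $h(\mu)$. Raising $\mu_0$ from $1/2$ to $\lambda/2$ therefore raises $h$ by exactly $\frac{\lambda-1}2F_\omega(y)$. It follows that a list of at most $J$ vectors approximates every $F_\omega$ in the maximum norm within $8\varepsilon/(\lambda-1)\le12q\varepsilon$.

By taking positive and negative parts, a list of at most $J^2$ vectors approximates $F_\omega$ within $24q\varepsilon$ for every signed $\omega$ with $\|\omega\|_1\le1$.

Now let $\|v\|_2\le1$ and put $\omega=(P_1^{\otimes n})^{1/2}v$. The Cauchy–Schwarz inequality gives $\|\omega\|_1\le1$, and

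$$(P_2^{\otimes n})^{1/2}F_\omega=(Z^{\otimes n})^{\mathsf T}v.$$

Since $P_2^{\otimes n}$ has trace 1, the image of the unit ball under $(Z^{\otimes n})^{\mathsf T}$ is covered by at most $J^2$ Euclidean balls of radius $24q\varepsilon$. This image contains a $D$-dimensional ball of radius $48q\varepsilon$. Projecting onto the span of that ball and comparing volumes gives $J^2\ge2^D$, which is the claim. ∎

**Lemma 6.** *If $2\le n\le N$ and $5n\varepsilon<1$, then*

$$K(N,\varepsilon)\ge\tfrac12\lfloor N/n\rfloor\,K(n,5n\varepsilon).$$

*Proof.* Take a normalized market with $n$ agents that needs $K(n,5n\varepsilon)$ goods at accuracy $5n\varepsilon$, and let $h_0$ be its support function. Form $b=\lfloor N/n\rfloor$ copies with disjoint agents and goods, leaving any remaining agents idle. Consider an $\varepsilon$-standardization of the union, with supplies absorbed into coefficients.

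For a standard good $\beta$, let $\beta^c$ be its restriction to the agents of copy $c$. Assign $\beta$ to one copy that maximizes $\|\beta^c\|_\infty$. Let $r_c$ be the sum of $\|\beta^c\|_\infty$ over the goods not assigned to $c$. Writing $\mathbf 1_c$ for the indicator of the agents of copy $c$, we obtain from (3) that

$$\sum_cr_c=\sum_ch'(\mathbf 1_c)-h'\Big(\sum_c\mathbf 1_c\Big)\le2\varepsilon b\,h_0(\mathbf 1)\le2\varepsilon bn.$$

At least half of the copies therefore have $r_c\le4n\varepsilon$.

Fix such a copy and a vector $\mu$ supported on its non-idle agents. Deleting the goods not assigned to this copy changes $h'(\mu)$ by at most

$$r_c\|\mu\|_\infty\le4n\varepsilon\,h_0(\mu).$$

The assigned goods, restricted to the copy, thus form a $5n\varepsilon$-standardization of it. There are at least $K(n,5n\varepsilon)$ of them. Each good is assigned only once, so the lemma follows. ∎

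**Proof of Theorem 3**

*(a)* For each fixed $n\ge2$, monotonicity in the number of agents and Theorem 1 give $K(N,\varepsilon)=\Omega_n(\varepsilon^{-(1-1/n)})$. For each fixed $\theta\in(1,2)$, Theorem 2 gives $K(N,\varepsilon)\le\varepsilon^{-\theta-o(1)}$. Let $n\to\infty$ and $\theta\to1$.

*(b)* Theorem 2 gives an upper bound with exponent $\theta+c_2\ln B(\theta)+o(1)$. Since $\ln B(\theta)\le C(2-\theta)^{4/3}$, we have $\theta+c_2\ln B(\theta)<2$ for $\theta$ close enough to 2.

For the lower bound, take uniform weights, so that $Z=T/q$. The classical formula for the singular values of the triangular matrix of ones gives

$$\sigma_r(Z)=\Big(2q\sin\frac{(2r-1)\pi}{4q+2}\Big)^{-1}\ge\frac1{\pi r},\qquad r=1,\dots,q.$$

Put

$$H=\sum_{r\le q}\frac1r,\qquad\rho_r=\frac1{rH},\qquad E=\sum_{r\le q}\rho_r\ln r.$$

Both $H$ and $E$ tend to infinity with $q$. Fix $q$ so that $H>\pi$ and $E>1/c_1$.

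Let $n$ be a multiple of a common denominator of the numbers $\rho_r$. The entropy of $\rho$ is $E+\ln H$. By Stirling's formula, the number of sequences in $\{1,\dots,q\}^n$ in which each $r$ occurs $n\rho_r$ times is

$$\exp\big(n(E+\ln H)-O_q(\ln n)\big).$$

Each such sequence indexes a singular value of $Z^{\otimes n}$ that is at least $\exp(-n(E+\ln\pi))$.

Choose the largest admissible $n$ for which this last quantity is at least $48q\varepsilon$. Then $n=L/(E+\ln\pi)-O_q(1)$, so $n+1\le N$ for small $\varepsilon$. Lemma 5 and monotonicity give

$$K(N,\varepsilon)\ge\varepsilon^{-(E+\ln H)/(E+\ln\pi)+o(1)}.$$

The ratio in the exponent exceeds 1 because $H>\pi$.

*(c)* Fix an integer $s\ge2$ and put $t=1/s$. Take $q=2$, $P_1=\mathrm{diag}(1-t,t)$, and $P_2=\mathrm{diag}(t,1-t)$. Then

$$Z=\begin{pmatrix}\sqrt{t(1-t)}&1-t\\0&\sqrt{t(1-t)}\end{pmatrix}.$$

Its singular values satisfy

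$$\sigma_1\sigma_2=t(1-t),\qquad\sigma_1^2+\sigma_2^2=1-t^2,\qquad1-t\le\sigma_1\le1.$$

Hence $t/2\le\sigma_2\le t$ and $\sigma_1^2\ge1-2t^2\ge e^{-4t^2}$.

For each $j\ge1$, the matrix $Z^{\otimes s^2j}$ therefore has at least $\binom{s^2j}{j}\ge s^{2j}$ singular values equal to

$$\sigma_1^{s^2j-j}\sigma_2^j\ge(2e^2s)^{-j}\ge(15s)^{-j}.$$

Let $n=s^2j+1$, where $j$ is the largest integer satisfying

$$96\cdot5(s^2j+1)\varepsilon\le(15s)^{-j}.$$

Then $j=(1-o(1))L/\ln(15s)$. In particular, $n=O_s(L)$, so $n\le N$ for small $\varepsilon$. Lemma 5 at accuracy $5n\varepsilon$, followed by Lemma 6, gives

$$K(N,\varepsilon)\ge\frac N{4n}\cdot\frac{s^{2j}}{6n\log_2(1/\varepsilon)}=N\,\varepsilon^{-2\ln s/\ln(15s)+o(1)}.$$

This holds for every fixed $s$, and $2\ln s/\ln(15s)\to2$ as $s\to\infty$. The matching upper bound is (1). ∎
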